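# Chaos Expansion for Stochastic Approximation Limits: Convergence Without Coercivity, and the Exact Condition for Convergence in Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The USA algorithm of Crépey, Fort, Gobet and Stazhynski computes the root $\phi^\star(\theta)$ of a stochastic approximation problem with uncertain parameter $\theta\sim\pi$ by updating a growing number of chaos coefficients. Their convergence theorem needs a compact solution set, a decay rate for the coefficients of the solutions, and either a quadratic lower bound on the mean field or a compact projection. We keep the algorithm and weaken or remove each requirement. Without compactness or coercivity, the iterates approach the roots almost surely in $L^p(\pi)$ for every $p<2$. If the root is unique and the mean field is coercive at infinity, they converge in $L^2(\pi)$, almost surely and in mean square, with no decay assumption. For scalar monotone problems with a unique root and nonatomic $\pi$, coercivity at infinity is necessary and sufficient for $L^2(\pi)$-convergence in every basis. Quantile problems are not coercive, yet we prove that their unprojected iterates converge in $L^2(\pi)$ in the Fourier and Chebyshev bases.

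KEYWORDS: stochastic approximation, chaos expansion, uncertainty quantification, sieve method, weak and strong convergence, quantiles.

MSC 2020: 62L20, 60F15, 41A65, 90C15.

## 1 Introduction

Stochastic approximation (SA) [RM51] finds a root of a function that can only be evaluated by simulation. If the model depends on a parameter $\theta$ with distribution $\pi$, the equation reads

$$h(z,\theta):=\int_{\mathcal V}H(z,v,\theta)\,\mu(\theta,\mathrm dv)=0 .\tag{1.1}$$

Uncertainty quantification then asks for the root $\phi^\star(\theta)$ as a function of $\theta$, and for its distribution under $\pi$.

Crépey, Fort, Gobet and Stazhynski [CFGS17] treat all values of $\theta$ in one recursion. Their USA algorithm (Uncertainty for Stochastic Approximation) updates the coefficients of $\phi^\star$ in an orthonormal basis up to an order $m_k$ that tends to infinity with the iteration $k$. Their Theorem 1 gives almost sure convergence in $L^2(\pi)$. Besides the usual hypotheses of SA at fixed $\theta$, it requires three things:

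1. The set of solutions is compact in $L^2(\pi)$.
2. The mean field satisfies a quadratic lower bound, or the iterates are projected on a set whose bounded parts are relatively compact.
3. The truncation errors of the unknown solutions decay fast enough relative to the steps.

These are real restrictions. When $\pi$ has no atoms, the first excludes multiple roots and the quadratic bound excludes every bounded $h$ (Proposition 1). Quantiles are thus covered only after a compact projection, which presupposes bounds on the coefficients to be computed. This paper determines what remains true without these requirements.

### 1.1 Literature Background

**SA in increasing dimension.** Sieve versions of SA were studied in [Nix84, Yin92, CW02]. The closest result to ours is [CFGS17, Theorem 1], and rates for the same algorithm are studied in [Sta18]. McMeel and Parpas [MP21] obtain nonasymptotic bounds with a growing basis and no decay condition, for strongly convex objectives with Lipschitz gradient. In [MP22] they bound expected objective values for a restarted and averaged subgradient method on Lipschitz convex problems. Our results concern the almost sure behaviour of the last iterate, and most of them need neither a potential nor monotonicity.

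**Online nonparametric regression.** Related recursions attain optimal rates for least squares over smoothness classes [ZS21, CK24], and a central limit theory for the squared loss is given in [CHLZ26]. Locally strongly convex smooth losses are treated in [TK25]. For quantiles, [Zha26, VC26] project the coefficients on an $\ell^1$ ball known to contain the target.

**Weak and strong convergence.** For convex problems, stochastic gradient methods run directly in a Hilbert space converge weakly [BRS07, GP19]. Deterministic iterations may converge weakly but not in norm [GL75, Hun04, BT26]. Our counterexample borrows from these works the idea of an orbit that turns slowly through infinitely many directions. There, the operator is built to produce the orbit. Here the problem is given, and only the basis and the design parameters can be chosen.

### 1.2 Contributions and Outline of the Paper

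All results concern the unmodified algorithm.

- Theorem 1 drops requirements 1 and 2, as well as the continuity of $h$, and yields convergence in $L^p(\pi)$ for $p<2$. It contains [CFGS17, Theorem 1] and adds mean square convergence to it. It also gives two new criteria for convergence in norm, which cover quantiles without projection.
- Theorem 2 drops requirement 3. Convergence holds in norm under coercivity at infinity, and in $\pi$-probability for convex problems.
- Theorem 3 is a converse. For *every* scalar monotone problem with a unique root and nonatomic $\pi$ that is not coercive at infinity, convergence in norm fails in some basis. In particular the range $p<2$ in Theorem 1 is optimal.

Section 2 recalls the algorithm and Section 3 states the results. Sections 4, 5 and 6 prove the three theorems.

## 2 Problem Formulation and Algorithm

Let $\pi$ be a probability on a Borel set $\Theta\subset\mathbb R^d$ and $\mu$ a kernel from $\Theta$ to a metric space $\mathcal V$. Let $H:\mathbb R^q\times\mathcal V\times\Theta\to\mathbb R^q$ be Borel and such that the integral in (1.1) always exists. We write $\mathcal H=L^2(\pi;\mathbb R^q)$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $\mathbf h(\phi)=h(\phi(\cdot),\cdot)$.

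Given an orthonormal basis $\{B_i,i\ge0\}$ of $L^2(\pi;\mathbb R)$, let $\mathcal H_m$ be the space of combinations of $B_0,\dots,B_m$ with coefficients in $\mathbb R^q$. Let $P_m$ be the orthogonal projection on $\mathcal H_m$, and set $Q_m=\sup_\theta\sum_{i\le m}B_i(\theta)^2$.

The design parameters are deterministic: steps $\gamma_k>0$, sample sizes $M_k\ge1$, and nondecreasing orders $m_k\to\infty$. The projection set $\mathcal A\subset\mathcal H$ is closed and convex, and the choice $\mathcal A=\mathcal H$ means no projection. As in [CFGS17], it is understood that $\Pi_{\mathcal A}$ maps each $\mathcal H_{m_k}$ into itself.

**Algorithm 1 (USA).** Start from a square integrable $\phi^0$ with values in $\mathcal A\cap\mathcal H_{m_0}$. At step $k\ge0$, draw pairs $(\theta_k^n,V_k^n)$, $n\le M_k$, i.i.d. with law $\pi(\mathrm d\theta)\mu(\theta,\mathrm dv)$ and independent of the past. Set

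$$Y_k=\frac{\gamma_k}{M_k}\sum_{n=1}^{M_k}\sum_{i=0}^{m_k}H\big(\phi^k(\theta_k^n),V_k^n,\theta_k^n\big)B_i(\theta_k^n)\,B_i,\qquad \phi^{k+1}=\Pi_{\mathcal A}(\phi^k-Y_k).$$

The design parameters are indexed from $0$ here, and from $1$ in [CFGS17]. Both the recursion and the numbers $Q_{m_k}$ depend on the basis only through the spaces $\mathcal H_{m_k}$. We put

$$s_k=\gamma_k^2\Big(1+\frac{Q_{m_k}}{M_k}\Big),\qquad t_k=\sum_{l<k}\gamma_l,\qquad \varepsilon_k(\phi)=\|\phi-P_{m_k}\phi\| .$$

## 3 When the USA Algorithm Converges

### 3.1 Assumptions

**A1.** $\sum_k\gamma_k=\infty$ *and* $\sum_ks_k<\infty$.

**A2.** *There are nonempty closed convex sets $Z(\theta)\subset\mathbb R^q$, with $(z,\theta)\mapsto\operatorname{dist}(z,Z(\theta))$ measurable, having the following property. For $\pi$-a.e. $\theta$ and all $z^\star\in Z(\theta)$, the function $z\mapsto(z-z^\star)\cdot h(z,\theta)$ is nonnegative, and it is bounded away from zero on every compact set disjoint from $Z(\theta)$. Moreover, the solution set*

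$$\mathcal S=\{\phi\in\mathcal A:\ \phi(\theta)\in Z(\theta)\ \ \pi\text{-a.e.}\}$$

*is nonempty.*

This is the classical separation condition of SA, with no uniformity in $\theta$. If $h(\cdot,\theta)$ is continuous, then $Z(\theta)$ is its zero set.

**A3.** *There is a constant $C_H$ such that, for all $\phi\in\mathcal A$,*

$$\int|H(\phi(\theta),v,\theta)|^2\mu(\theta,\mathrm dv)\pi(\mathrm d\theta)\le C_H(1+\|\phi\|^2).$$

A solution is called *regular* if it belongs to

$$\mathcal R=\Big\{\phi\in\mathcal S:\ \sum_k\gamma_k\varepsilon_k(\phi)<\infty\Big\}.$$

The next three conditions are assumed only where stated. The last two presuppose the first.

**(U)** *Unique root: $Z(\theta)=\{\phi^\star(\theta)\}$ for a.e. $\theta$.*

**(C)** *Coercivity at infinity: there are $c>0$ and $0\le b\in L^1(\pi)$ such that, for a.e. $\theta$ and all $z$,*

$$(z-\phi^\star(\theta))\cdot h(z,\theta)\ge c\,|z-\phi^\star(\theta)|^2-b(\theta).$$

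**(G)** *Linear growth: there are $c>0$ and $0\le R\in L^2(\pi)$ such that, for a.e. $\theta$,*

$$(z-\phi^\star(\theta))\cdot h(z,\theta)\ge c\,|z-\phi^\star(\theta)|\quad\text{whenever }|z-\phi^\star(\theta)|\ge R(\theta).$$

Condition (C) puts no constraint on $h$ near the root. It holds, for instance, for $h=y^3/(1+y^2)$ with $y=z-\phi^\star(\theta)$.

### 3.2 Comparison with the Earlier Assumptions

The hypotheses of [CFGS17] are as follows.

- **H1.** The set $\mathcal T=\{\phi\in\mathcal H:\mathbf h(\phi)=0\}$ is nonempty and compact. The set $\mathcal A$ is chosen to contain it.
- **H2.** $\sum\gamma_k=\infty$, $\sum\gamma_k^2Q_{m_k}/M_k<\infty$ and, for some $\kappa>0$, $\sum\gamma_k^{1+\kappa}<\infty$ and
$$\sum_k\gamma_k^{1-\kappa}\sup_{\phi\in\mathcal T}\varepsilon_k(\phi)^2<\infty.\tag{3.1}$$
We include $\sum\gamma_k^2<\infty$ in H2. This is automatic for $\kappa\le1$, and it is used in [CFGS17] to sum inequality (4.11) there.
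- **H3.** Besides integrability conditions, $\mathbf h$ is continuous from $\mathcal H$ to $\mathcal H$.
- **H4.** For a.e. $\theta$, $(z-z^\star)\cdot h(z,\theta)>0$ whenever $h(z^\star,\theta)=0\ne h(z,\theta)$.
- **H5.** If $\mathcal A$ is unbounded, $\int|H(z,v,\theta)|^2\mu(\theta,\mathrm dv)\le C_H(1+|z|^2)$. If $\mathcal A$ is bounded, the integral in A3 is bounded on bounded sets.
- **H6.** For each $r>0$ there is $c_r>0$ such that $\langle\phi-\phi^\star,\mathbf h(\phi)\rangle\ge c_r\operatorname{dist}(\phi,\mathcal T)^2$ for all $\phi^\star\in\mathcal T$ and $\phi\in\mathcal H$ with $\|\phi-\phi^\star\|\le r$.

Theorem 1 of [CFGS17] assumes H1–H5, together with H6 or the relative compactness of the bounded subsets of $\mathcal A$. It concludes that $\|\phi^k-\phi^\infty\|\to0$ a.s. and in $L^p(\mathbb P)$, $p<2$, for some $\mathcal T$-valued $\phi^\infty$.

**Proposition 1.** *H1–H5 imply A1–A3, with $Z(\theta)$ the zero set of $h(\cdot,\theta)$ and $\mathcal R=\mathcal S=\mathcal T$. If $\pi$ is nonatomic, they also imply (U), and H6 then implies (C) with $b=0$.*

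The proof is in Appendix A.

### 3.3 Main Results

**Theorem 1.** *Assume A1–A3 and $\mathcal R\neq\emptyset$.*

**Stability.** *The sequence $\|\phi^k\|^2$ is a.s. bounded and is uniformly integrable. For every $\phi^\star\in\mathcal R$, $\|\phi^k-\phi^\star\|$ converges a.s.*

**Convergence.** *For every $p\in[1,2)$,*

$$\int\operatorname{dist}\big(\phi^k(\theta),Z(\theta)\big)^p\,\pi(\mathrm d\theta)\to0\quad\text{a.s. and in expectation.}\tag{3.2}$$

*If $\mathcal R$ is dense in $\mathcal S$, which is automatic under (U), then a.s. $\phi^k$ converges weakly to an $\mathcal S$-valued random variable $\phi^\infty$.*

**Convergence in norm.** *If $\mathcal R$ is dense in $\mathcal S$, then*

$$\|\phi^k-\phi^\infty\|\to0\ \text{ a.s.}\qquad\text{and}\qquad\mathbb E\|\phi^k-\phi^\infty\|^2\to0\tag{3.3}$$

*in each of the following cases:*

*(a) the bounded subsets of $\mathcal A$ are relatively compact;*

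*(b) $\mathcal S$ is compact and H6 holds with $\mathcal S$ in place of $\mathcal T$;*

*(c) (U) and (G) hold, and $\sum_k\gamma_kQ_{m_k}^{-1/2}=\infty$;*

*(d) (U) and (G) hold, $h$ is bounded, $\mathcal A=\mathcal H$, and for some constant $C$,*

$$\|P_mg\|_{L^p(\pi)}\le Cp\,\|g\|_{L^\infty(\pi)}\quad\text{for all }m,\text{ all }p\ge2\text{ and all bounded }g.\tag{3.4}$$

**Remark 3.1.** By M. Riesz's theorem, the symmetric Fourier partial sums have norm at most $Cp$ on $L^p$ for $p\ge2$, uniformly in their order [Zyg59, Chapter VII]. For the basis $1,\sqrt2\cos\theta,\sqrt2\sin\theta,\dots$, the function $P_mg$ differs from such a sum by at most one term, which is bounded by $2\|g\|_{L^\infty}$. So (3.4) holds for the Fourier basis. The substitution $\theta=\cos x$ gives it for the Chebyshev polynomials of the first kind.

The next result makes no assumption on the coefficients of the solutions.

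**Theorem 2.** *Assume A1–A3.*

**Coercive problems.** *Under (U) and (C), (3.3) holds with $\phi^\infty=\phi^\star$.*

**Convex problems.** *Let $\mathcal A=\mathcal H$. Suppose that, for a.e. $\theta$, the set $Z(\theta)$ is bounded and $h(\cdot,\theta)$ is a selection of the subdifferential of a convex function $\mathbb R^q\to\mathbb R$. Suppose also that $H$ is bounded or that $\sum_ks_kt_k<\infty$. Then, almost surely, $\operatorname{dist}(\phi^k(\cdot),Z(\cdot))\to0$ in $\pi$-probability.*

By Proposition 1, for nonatomic $\pi$ the first part improves the H6 case of [CFGS17, Theorem 1] in three ways. Condition (3.1) is deleted, H6 is weakened to (C), and the convergence also holds in mean square.

**Theorem 3.** *Let $q=1$, $\mathcal A=\mathcal H$ and $\pi$ be nonatomic. Assume A2, A3 and (U), and let $h(\cdot,\theta)$ be nondecreasing for a.e. $\theta$. Fix any steps with $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.*

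*If (C) fails, there exist an orthonormal basis of bounded functions, sequences $m_k,M_k$ satisfying A1 and $\sum_k\varepsilon_k(\phi^\star)\le1$, and a deterministic $\phi^0$, such that*

$$\mathbb P\Big(\lim_k\|\phi^k-\phi^\star\|>0\Big)>0 .$$

*Consequently, (C) is necessary and sufficient for the algorithm to converge a.s. in norm for all bases, initial points and design parameters satisfying A1.*

The parameters in Theorem 3 satisfy H2 with $\kappa=1$. Taking $H(z,v,\theta)=\tanh z$, we see that H1–H5 alone do not imply the conclusion of [CFGS17, Theorem 1], and that (3.2) can fail for $p=2$.

**Remark 3.2.** If $H$ is bounded, Theorems 1 and 2 remain true with $m_k+1$ in place of $Q_{m_k}$ in the definition of $s_k$; see the derivation of (4.1). Unbounded bases such as the Hermite polynomials are then allowed.

### 3.4 Application to Quantiles

Let $\alpha\in(0,1)$, $\mathcal V=\mathbb R$, $H(z,v,\theta)=\mathbf 1_{v\le z}-\alpha$ and $\mathcal A=\mathcal H$. Assume only that $\sigma(\theta)^2=\int v^2\mu(\theta,\mathrm dv)$ is $\pi$-integrable. Let $Z(\theta)$ be the compact interval of $\alpha$-quantiles of $\mu(\theta,\cdot)$.

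The function $h(\cdot,\theta)$ is nondecreasing, negative to the left of $Z(\theta)$ and positive to its right. For $z^\star\in Z(\theta)$ it satisfies $h(z^\star-,\theta)\le0\le h(z^\star,\theta)$. Put $c=\min(\alpha,1-\alpha)/2$ and $R_0=\sigma/\sqrt c$. Markov's inequality gives $h\ge c$ for $z>R_0$ and $h\le-c$ for $z<-R_0$, so $Z\subset[-R_0,R_0]$. Hence A2 and A3 hold, and under (U) so does (G), with $R=2R_0+1$.

Under A1, and with no density assumption or projection, we obtain the following.

- The iterates approach the set of quantiles in $\pi$-probability, a.s., in any basis (Theorem 2).
- If the quantile is unique and regular, they converge in $L^p(\pi)$ for $p<2$. They converge in $L^2(\pi)$ in the Fourier and Chebyshev bases, and in any basis if $\sum\gamma_kQ_{m_k}^{-1/2}=\infty$ (Theorem 1).
- For nonatomic $\pi$, this last assertion does need a condition on the basis or on the design, since (C) fails (Theorem 3).

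We do not know whether $\sum\gamma_kQ_{m_k}^{-1/2}=\infty$ can be dropped for the Legendre basis.

## 4 Proof of Theorem 1

Let $\mathbb E_k$ denote expectation given $\phi^0$ and the draws of steps $0,\dots,k-1$. We use the Robbins–Siegmund lemma [RS71] in the following form. If nonnegative adapted sequences satisfy $\mathbb E_kX_{k+1}\le(1+a_k)X_k+a_k'-a_k''$, with $\sum(a_k+a_k')<\infty$ a.s., then a.s. $X_k$ converges and $\sum a_k''<\infty$.

Fix $\phi^\star\in\mathcal S$ and set

$$e_k=\phi^k-\phi^\star,\qquad x_k=\|e_k\|^2,\qquad \varepsilon_k=\varepsilon_k(\phi^\star),$$

$$L(\phi)=\langle\phi-\phi^\star,\mathbf h(\phi)\rangle\ge0,\qquad\Delta(\phi)=\int\operatorname{dist}(\phi(\theta),Z(\theta))\,\pi(\mathrm d\theta).$$

The function $\Delta$ is convex and $1$-Lipschitz on $\mathcal H$.

**Lemma 1.** *If $\psi_n$ is a bounded sequence in $\mathcal A$ and $L(\psi_n)\to0$, then $\Delta(\psi_n)\to0$. Under (U), $\psi_n\to\phi^\star$ in $L^1(\pi)$ and weakly in $\mathcal H$.*

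*Proof.* Every subsequence has a further subsequence along which the nonnegative integrand of $L(\psi_n)$ tends to $0$ a.e. Fix $N,\delta>0$. By A2, for a.e. $\theta$ the point $\psi_n(\theta)$ eventually stays outside the compact set $\{|z|\le N,\ \operatorname{dist}(z,Z(\theta))\ge\delta\}$. Along this subsequence,

$$\limsup_n\pi\big(\operatorname{dist}(\psi_n,Z)\ge\delta\big)\le N^{-2}\sup_n\|\psi_n\|^2 .$$

So $\operatorname{dist}(\psi_n,Z)\to0$ in $\pi$-probability. This distance is at most $|\psi_n-\phi^\star|$, hence bounded in $L^2$, and therefore it tends to $0$ in $L^1$. Finally, a bounded sequence in $\mathcal H$ that converges in $L^1$ converges weakly. □

### 4.1 Stability

Write $\bar Y_k=\mathbb E_kY_k=\gamma_kP_{m_k}\mathbf h(\phi^k)$ and $\eta_k=Y_k-\bar Y_k$. As in [CFGS17], independence of the draws gives

$$\mathbb E_k\|Y_k\|^2\le\gamma_k^2\|\mathbf h(\phi^k)\|^2+\frac{\gamma_k^2}{M_k}\int|H(\phi^k(\theta),v,\theta)|^2\sum_{i\le m_k}B_i(\theta)^2\,\mu(\theta,\mathrm dv)\pi(\mathrm d\theta).$$

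By A3 and Jensen's inequality, $\|\mathbf h(\phi)\|^2\le C_H(1+\|\phi\|^2)$ on $\mathcal A$. Hence

$$\mathbb E_k\|Y_k\|^2\le C_Hs_k(1+\|\phi^k\|^2).\tag{4.1}$$

If $H$ is bounded, the identity $\int B_i^2\,\mathrm d\pi=1$ gives instead the bound $\sup|H|^2\,\gamma_k^2(1+(m_k+1)/M_k)$.

Since $\phi^k\in\mathcal H_{m_k}$, we have $P_{m_k}e_k=e_k+(\phi^\star-P_{m_k}\phi^\star)$. Therefore

$$\langle e_k,\bar Y_k\rangle\ge\gamma_k\big[L(\phi^k)-C\varepsilon_k(1+\|e_k\|)\big].\tag{4.2}$$

As $\Pi_{\mathcal A}$ is nonexpansive,

$$\|\phi^{k+1}-\psi\|\le\|\phi^k-\psi-Y_k\|\qquad\text{for all }\psi\in\mathcal A.\tag{4.3}$$

In particular $\|\phi^{k+1}-\phi^k\|\le\|Y_k\|$. Combining (4.1)–(4.3),

$$\mathbb E_kx_{k+1}\le x_k-2\gamma_kL(\phi^k)+C(s_k+\gamma_k\varepsilon_k)(1+x_k).\tag{4.4}$$

The constants in (4.2) and (4.4) depend only on $C_H$ and $\|\phi^\star\|$. By induction, each $x_k$ is integrable.

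**Lemma 2.** *Assume A1–A3. Suppose that $\phi^\star\in\mathcal R$, or that (U) and (C) hold. Then $x_k$ is a.s. bounded and is uniformly integrable. The series $\sum\|Y_k\|^2$ and $\sum\eta_k$ converge a.s. So does $\sum\langle\xi_k,\eta_k\rangle$, for any adapted and a.s. bounded sequence $\xi_k$ in $\mathcal H$.*

*Proof.* There are $r_0>0$ and a deterministic summable sequence $a_k\ge0$ such that

$$\mathbb E_k\|Y_k\|^2\le a_k(1+x_k),\qquad\text{and}\qquad\langle e_k,\bar Y_k\rangle\ge-a_k(1+x_k)\ \text{ on }\{\|e_k\|\ge r_0\}.$$

For $\phi^\star\in\mathcal R$, this is immediate from (4.1) and (4.2). Under (C), we have $L(\phi^k)\ge cx_k-\int b\,\mathrm d\pi$ and $\varepsilon_k\le\|\phi^\star\|$, so the bracket in (4.2) is nonnegative when $\|e_k\|$ is large.

For $r\ge r_0$, let $W_r(e)=(\|e\|-r)_+^2$ be the squared distance to the ball of radius $r$. Comparing $e-y$ with the projection of $e$ on this ball gives

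$$W_r(e-y)\le W_r(e)-2\big(1-r/\|e\|\big)_+\langle e,y\rangle+\|y\|^2 .$$

Since $W_r$ is a nondecreasing function of the norm, (4.3) yields

$$\mathbb E_kW_r(e_{k+1})\le W_r(e_k)+3a_k(1+x_k).\tag{4.5}$$

Take $r=r_0$ and use $x_k\le2r_0^2+2W_{r_0}(e_k)$. The Robbins–Siegmund lemma, applied to (4.5) and to its expectation, gives $\sup x_k<\infty$ a.s. and $\sup\mathbb Ex_k<\infty$.

For any $r\ge r_0$ and any $n$, (4.5) now implies

$$\sup_k\mathbb EW_r(e_k)\le\max_{k\le n}\mathbb EW_r(e_k)+C\sum_{l\ge n}a_l ,$$

with $C$ independent of $r$ and $n$. Letting $r\to\infty$ and then $n\to\infty$, we see that the left side tends to $0$ as $r\to\infty$. Since $x_k\mathbf 1_{\|e_k\|>2r}\le4W_r(e_k)$, uniform integrability follows.

Finally, $\sum\mathbb E\|Y_k\|^2<\infty$. So $\sum\eta_k$ and $\sum\langle\xi_k\mathbf 1_{\|\xi_k\|\le N},\eta_k\rangle$ are $L^2$-bounded martingales for each integer $N$. This gives the remaining claims. □

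In the rest of this section $\phi^\star\in\mathcal R$. By (4.4) and the Robbins–Siegmund lemma,

$$x_k\text{ converges}\quad\text{and}\quad\sum_k\gamma_kL(\phi^k)<\infty\qquad\text{a.s.}\tag{4.6}$$

This completes the proof of stability.

### 4.2 Proof of (3.2) and of the Weak Convergence

We use an excursion argument in the spirit of [BT00]. Fix $\delta>0$ and let $I_k=\mathbf 1_{\Delta(\phi^k)\ge\delta}$. On a bounded path, Lemma 1 shows that $L(\phi^k)$ is bounded away from $0$ on $\{k:I_k=1\}$. By (4.6), $\sum\gamma_kI_k<\infty$ a.s. In particular, $I_k=0$ infinitely often.

If $I_k=1$, let $n(k)$ be the least $n$ with $I_n=\dots=I_k=1$. Otherwise let $n(k)=k$. Then $n(k)\to\infty$. The sequence $\xi_k=\phi^k-\phi^{n(k)}$ is adapted and a.s. bounded, and it vanishes when $I_k=0$. Hence $\sum|\langle\xi_k,\bar Y_k\rangle|<\infty$ a.s. By Lemma 2, the series with terms

$$\zeta_k=-2\langle\xi_k,Y_k\rangle+\|Y_k\|^2$$

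converges a.s. Applying (4.3) with $\psi=\phi^{n(k)}$ at steps $n(k),\dots,k-1$, we get

$$\|\xi_k\|^2\le\sum_{n(k)\le l<k}\zeta_l\to0 .$$

For large $k$ with $I_k=1$ we have $I_{n(k)-1}=0$, and so

$$\Delta(\phi^k)\le\delta+\|Y_{n(k)-1}\|+\|\xi_k\|=\delta+o(1).$$

As $\delta$ is arbitrary, $\Delta(\phi^k)\to0$ a.s. Since $\operatorname{dist}(\phi^k,Z)\le|e_k|$, interpolation between $L^1$ and $L^2$ gives (3.2) a.s. The integral in (3.2) is at most $1+x_k$, so uniform integrability gives the convergence in expectation.

Now let $\mathcal R$ be dense in $\mathcal S$. Apply (4.6) to a countable dense subset of $\mathcal R$. By the triangle inequality, almost surely,

$$\lim_k\|\phi^k-\psi\|\ \text{ exists for all }\psi\in\mathcal S.\tag{4.7}$$

The function $\Delta$ is weakly lower semicontinuous and $\mathcal A$ is weakly closed. So all weak cluster points of $\phi^k$ lie in $\mathcal S$. We conclude by Opial's argument [Opi67]. If $\psi,\psi'$ are two such points, (4.7) shows that $\langle\phi^k,\psi-\psi'\rangle$ converges. Its limit equals both $\langle\psi,\psi-\psi'\rangle$ and $\langle\psi',\psi-\psi'\rangle$, so $\psi=\psi'$. Thus $\phi^k$ has a weak limit $\phi^\infty\in\mathcal S$, which is measurable because $\mathcal H$ is separable.

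### 4.3 Proof of the Convergence in Norm

By (4.7), it suffices to find on almost every path a subsequence that converges in norm. Mean square convergence then follows from the uniform integrability of $\|\phi^k\|^2$, since $\mathbb E\|\phi^\infty\|^2<\infty$ by Fatou's lemma.

**Proof for Cases (a) and (b).** Case (a) is immediate. In case (b), (4.6) gives $\liminf L(\phi^k)=0$. By H6, $\liminf\operatorname{dist}(\phi^k,\mathcal S)=0$, and $\mathcal S$ is compact.

**Proof for Cases (c) and (d).** We already know that $e_k\to0$ in $\pi$-probability, so only tall and thin peaks can prevent convergence in norm. To control their height, we construct on almost every path a decomposition $e_k=D_k+w_k$ and numbers $N_k>0$ such that

$$w_k\text{ converges in }\mathcal H,\qquad\int_{|D_k|>N_k}|D_k|^2\,\mathrm d\pi\to0,\qquad\sum_k\frac{\gamma_k}{N_k}=\infty.\tag{4.8}$$

In case (c), take $D_k=\phi^k$, $w_k=-\phi^\star$ and $N_k=(1+\sup_l\|\phi^l\|)\,Q_{m_k}^{1/2}$. The Cauchy–Schwarz inequality gives $|D_k|\le N_k$, so (4.8) holds.

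In case (d), take $D_k=-\sum_{l<k}\bar Y_l$ and $w_k=e_0-\sum_{l<k}\eta_l$. Lemma 2 shows that $w_k$ converges. By (3.4) and the boundedness of $h$, we have $\|D_k\|_{L^p}\le Cpt_k$ for all $p\ge2$. For large $k$, choose $p=3\log t_k$ and $N_k=\exp(1)\,Cpt_k$. Then

$$\int_{|D_k|>N_k}|D_k|^2\,\mathrm d\pi\le N_k^{2-p}(Cpt_k)^p=N_k^2\,t_k^{-3}\to0 .$$

Moreover,

$$\frac{\gamma_k}{t_k\log t_k}\ge\int_{t_k}^{t_{k+1}}\frac{\mathrm dt}{t\log t},$$

so $\sum\gamma_k/N_k=\infty$. Thus (4.8) holds in this case too.

Now let $E_k=\{|e_k|\le R+2|w_k|\}$. The functions $(R+2|w_k|)^2$ are uniformly $\pi$-integrable, so $\int_{E_k}|e_k|^2\,\mathrm d\pi\to0$. Outside $E_k$, we have $|e_k|>R$ and $|e_k|\le2|D_k|$. By (4.8), the set $E_k^c\cap\{|D_k|>N_k\}$ also contributes $o(1)$ to $x_k$. On the remaining set, (G) gives

$$|e_k|^2\le2N_k|e_k|\le\frac{2N_k}c\,e_k\cdot\mathbf h(\phi^k).$$

Altogether, $x_k\le o(1)+2N_kL(\phi^k)/c$. Since $\sum\gamma_kL(\phi^k)<\infty$ and $\sum\gamma_k/N_k=\infty$, we have $\liminf N_kL(\phi^k)=0$. Hence $\liminf x_k=0$, and Theorem 1 is proved. □

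## 5 Proof of Theorem 2

### 5.1 Coercive Problems

We first show that, for $0<\delta<N$,

$$\inf\big\{L(\phi):\ \phi\in\mathcal A,\ \delta\le\|\phi-\phi^\star\|^2\le N\big\}>0.\tag{5.1}$$

Otherwise, this set contains a sequence $\psi_n$ with $L(\psi_n)\to0$. By Lemma 1, $\psi_n\to\phi^\star$ in $L^1(\pi)$, so the sets $E_n=\{|\psi_n-\phi^\star|>1\}$ satisfy $\pi(E_n)\to0$. Using (C) on $E_n$,

$$\|\psi_n-\phi^\star\|^2\le\|\psi_n-\phi^\star\|_{L^1}+\frac1c\Big(L(\psi_n)+\int_{E_n}b\,\mathrm d\pi\Big)\to0,$$

which is a contradiction.

Put $\zeta_k=-2\langle e_k,\eta_k\rangle+\|Y_k\|^2$. By Lemma 2, we may fix a path on which $x_k$ is bounded, $Y_k\to0$ and $\sum\zeta_k$ converges. Let $\delta>0$. Since $\varepsilon_k\to0$, it follows from (4.2), (4.3) and (5.1) that there is $c'>0$ such that, for all large $k$,

$$x_k\ge\delta\quad\Longrightarrow\quad x_{k+1}\le x_k-c'\gamma_k+\zeta_k .$$

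As $\sum\gamma_k=\infty$, we must have $x_k<\delta$ infinitely often. For large $k$ with $x_k\ge\delta$, let $n<k$ be the last index with $x_n<\delta$. Then $n\to\infty$ with $k$, and

$$x_k\le\big(\sqrt\delta+\|Y_n\|\big)^2+\sum_{n<l<k}\zeta_l=\delta+o(1).$$

Hence $x_k\to0$ a.s. Uniform integrability gives $\mathbb Ex_k\to0$.

### 5.2 Convex Problems

Here the iterates need not be known to be bounded. We use a Moreau envelope as a Lyapunov function, an idea taken from [DD19]. The envelope is computed on $\mathcal H_{m_k}$, so raising the order can only decrease it.

Let $\Phi(\cdot,\theta)$ be the convex potential, normalized by $\Phi(\phi^\star(\theta),\theta)=0$. For $z^\star\in Z(\theta)$,

$$\Phi(z,\theta)-\Phi(z^\star,\theta)=\int_0^1(z-z^\star)\cdot h\big(z^\star+t(z-z^\star),\theta\big)\,\mathrm dt .$$

So $\Phi$ is measurable and, by A2, it vanishes on $Z(\theta)$ and is positive elsewhere. Since $Z(\theta)$ is compact and $\Phi(\cdot,\theta)$ is convex, for every $\delta>0$,

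$$\inf\{\Phi(z,\theta):\operatorname{dist}(z,Z(\theta))\ge\delta\}=\min\{\Phi(z,\theta):\operatorname{dist}(z,Z(\theta))=\delta\}>0.\tag{5.2}$$

The functional $\mathcal E(\phi)=\int\Phi(\phi(\theta),\theta)\pi(\mathrm d\theta)$ satisfies $0\le\mathcal E\le L$ and $\mathcal E(\psi)\ge\mathcal E(\phi)+\langle\mathbf h(\phi),\psi-\phi\rangle$. It is convex and, by A3, continuous. For any $\psi\in\mathcal H_{m_k}$ determined before step $k$,

$$\mathbb E_k\|\phi^{k+1}-\psi\|^2\le\|\phi^k-\psi\|^2-2\gamma_k\big(\mathcal E(\phi^k)-\mathcal E(\psi)\big)+\mathbb E_k\|Y_k\|^2.\tag{5.3}$$

We apply (5.3) three times.

First take $\psi=0$. With (4.1), this gives

$$1+\mathbb E\|\phi^{k+1}\|^2\le(1+C_Hs_k)\big(1+\mathbb E\|\phi^k\|^2\big)+2\gamma_k\mathcal E(0).$$

So $\mathbb E\|\phi^k\|^2\le C(1+t_k)$. Under either hypothesis of the theorem, it follows that $\sum\mathbb E\|Y_k\|^2<\infty$.

Next take $\psi=P_m\phi^\star$ for fixed $m$ and large $k$. Taking expectations and summing, we get $\liminf\mathbb E\,\mathcal E(\phi^k)\le\mathcal E(P_m\phi^\star)$. Letting $m\to\infty$ and using Fatou's lemma, we obtain $\liminf\mathcal E(\phi^k)=0$ a.s.

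Finally, let

$$X_k=\min_{\psi\in\mathcal H_{m_k}}\big\{\mathcal E(\psi)+\|\phi^k-\psi\|^2\big\}.$$

The minimizer $\psi_k$ is unique and depends continuously on $\phi^k$. Since $\phi^k\in\mathcal H_{m_k}$, we have $\mathcal E(\psi_k)\le X_k\le\mathcal E(\phi^k)$. Since $\psi_k\in\mathcal H_{m_{k+1}}$, (5.3) gives

$$\mathbb E_kX_{k+1}\le\mathcal E(\psi_k)+\mathbb E_k\|\phi^{k+1}-\psi_k\|^2\le X_k+\mathbb E_k\|Y_k\|^2 .$$

Thus $X_k$ converges a.s., and its limit is at most $\liminf\mathcal E(\phi^k)=0$. So $\|\phi^k-\psi_k\|\to0$ and $\mathcal E(\psi_k)\to0$. By (5.2), applied along subsequences on which $\Phi(\psi_k,\cdot)\to0$ a.e., $\operatorname{dist}(\psi_k,Z)\to0$ in $\pi$-probability. The same then holds for $\phi^k$. □

## 6 Proof of Theorem 3

Sufficiency of (C) is part of Theorem 2, so we assume that (C) fails. We first find directions in which the mean field exerts almost no restoring force. We then choose the spaces $\mathcal H_{m_k}$ so that the error is passed on from one such direction to the next with little loss. Write $\Gamma(\phi)=1+\|\phi-\phi^\star\|^2$.

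### 6.1 Directions with Small Restoring Force

**Lemma 3.** *For every $\delta>0$ and every finite set $G\subset\mathcal H$, there is a bounded function $f\perp G$ with $\|f\|=1$ such that*

$$\langle\mathbf h(\phi),f\rangle\le\delta\,\Gamma(\phi)\qquad\text{for all }\phi\in\mathcal H .$$

*Proof.* Let $\ell(y,\theta)=y\,h(\phi^\star(\theta)+y,\theta)\ge0$. On each half-line, $\ell$ is nondecreasing in $|y|$. For $c>0$ put

$$b_c=\sup_{i\in\mathbb Z}\big(ci^2-\ell(i,\cdot)\big)\ge0 .$$

Rounding $y$ toward zero gives $\ell(y,\cdot)\ge cy^2/2-c-b_c$. Since (C) fails, $\int b_c\,\mathrm d\pi=\infty$ for every $c>0$.

Fix $n\ge1$ and $c=n^{-2}$. Let $\psi(\theta)$ be the least maximizer of $ci^2-\ell(i,\theta)$ over the integers $|i|\le N$. Then $\ell(\psi,\cdot)\le c\psi^2$. By monotone convergence, $\|\psi\|^2\ge n^4+n^2$ for large $N$, and hence $\int_{|\psi|>n^2}\psi^2\,\mathrm d\pi\ge n^2$. As $\pi$ is nonatomic, there is $E\subset\{|\psi|>n^2\}$ with $\int_E\psi^2\,\mathrm d\pi=n^2$. Note that $\pi(E)\le n^{-2}$.

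The functions $\chi_n=\psi\mathbf 1_E/n$ are bounded and have norm one. They tend weakly to $0$, and $L(\phi^\star+n\chi_n)\le1$.

For all real $y,y'$ we have

$$y'\,h(\phi^\star+y,\theta)\le\ell(y,\theta)+\ell(y',\theta).$$

Indeed, suppose that the left side is positive and, say, $y'>0$. If $y\ge y'$, the left side is at most $\ell(y,\theta)$. If $y<y'$, it is at most $\ell(y',\theta)$ by monotonicity. The case $y'<0$ is symmetric. Integrating with $y=\phi-\phi^\star$ and $y'=n\chi_n$ gives

$$\langle\mathbf h(\phi),\chi_n\rangle\le\frac{L(\phi)+1}n\le\frac Cn\,\Gamma(\phi).$$

It remains to achieve orthogonality. Let $g_1,\dots,g_r$ be an orthonormal basis of $\operatorname{span}G$. Bounded functions are dense, so the linear map $f\mapsto(\langle f,g_i\rangle)_{i\le r}$ sends them onto $\mathbb R^r$. Choose bounded $g_i'$ with $\langle g_i',g_j\rangle=\mathbf 1_{i=j}$. Then $\chi_n'=\chi_n-\sum_i\langle\chi_n,g_i\rangle g_i'$ is bounded and orthogonal to $G$, and $\|\chi_n'-\chi_n\|\to0$. Since $\|\mathbf h(\phi)\|\le C\,\Gamma(\phi)$, the function $f=\chi_n'/\|\chi_n'\|$ works for large $n$. □

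### 6.2 Construction of the Basis

We need three further facts.

*An a priori bound.* Call a finite or infinite run of the algorithm *tame* if $\|e_0\|\le2$, $M_k\ge Q_{m_k}$, and the sum of the $\varepsilon_k$ over its steps is at most $1$. By (4.4), there is a constant $K$, depending only on $C_H$, $\|\phi^\star\|$ and $(\gamma_k)$, such that every tame run satisfies

$$\sup_k\mathbb E\,\Gamma(\phi^k)\le K,\qquad\sum_k\gamma_k\,\mathbb EL(\phi^k)\le K.\tag{6.1}$$

*Control in a fixed direction.* For $g\in\mathcal H$ and $\delta>0$, there is $\Lambda(g,\delta)\in(0,\infty)$ such that

$$|\langle\phi-\phi^\star,g\rangle|\le\delta\,\Gamma(\phi)+\Lambda(g,\delta)L(\phi)\qquad\text{for all }\phi\in\mathcal H.\tag{6.2}$$

Otherwise, take $\psi_n$ violating (6.2) with $\Lambda=n$. This sequence is bounded, $L(\psi_n)\to0$, and $|\langle\psi_n-\phi^\star,g\rangle|>\delta$. This contradicts Lemma 1.

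*A slowly turning sequence.* Lemma 4 in Appendix B provides finitely supported unit vectors $u_1,u_2,\dots$ in $\ell^2$, with nonnegative entries and dense span, such that

$$u_j(i)=0\ \text{ for }i<j,\qquad u_j(j)>0,\qquad\omega:=\prod_j\omega_j>0,\quad\text{where }\omega_j=\langle u_j,u_{j+1}\rangle .$$

Let $S_j=\operatorname{span}(u_1,\dots,u_j)$. An element of $S_j$ whose first $j-1$ coordinates vanish is a multiple of $u_j$, and is therefore orthogonal to $u_{j+1}-\omega_ju_j$. So, on $S_j$, the scalar product with this vector is a linear combination of the first $j-1$ coordinates. That is, there is $y_j$ supported in $\{1,\dots,j-1\}$ such that

$$\langle x,u_{j+1}\rangle=\omega_j\langle x,u_j\rangle+\langle x,y_j\rangle\qquad\text{for all }x\in S_j.\tag{6.3}$$

We can now carry out the construction. Let $\delta_j=2^{-j}\omega/8$ and $T_0=0$, and let $(g_l)_{l\ge1}$ be a dense sequence of bounded functions in $\mathcal H$. We define integers $T_j$ and functions $f_j$ by induction on $j\ge1$. Given $f_1,\dots,f_{j-1}$, put $\Lambda_j=\Lambda\big(\sum_{i<j}y_j(i)f_i,\ \delta_j/K\big)$. Choose $T_j>T_{j-1}$ with

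$$\sum_{T_{j-1}<k\le T_j}\gamma_k\ge K\Lambda_j/\delta_j.\tag{6.4}$$

By Lemma 3, choose a bounded unit vector $f_j$, orthogonal to $\phi^\star,f_1,\dots,f_{j-1},g_1,\dots,g_j$, such that

$$\langle\mathbf h(\phi),f_j\rangle\le\frac{\delta_j}{2Kt_{T_j}}\,\Gamma(\phi)\qquad\text{for all }\phi .$$

Let $J:\ell^2\to\mathcal H$ be the isometry $Jx=\sum_ix(i)f_i$, and let $F$ be its range. The entries of $u_j$ lie in $[0,1]$ and vanish for $i<j$. Since $\sum_{i\ge j}\delta_i=2\delta_j$ and $t_{T_i}$ increases with $i$,

$$\langle\mathbf h(\phi),Ju_j\rangle\le\frac{\delta_j}{Kt_{T_j}}\,\Gamma(\phi)\qquad\text{for all }\phi.\tag{6.5}$$

The projection of $g_l$ on $F^\perp$ is $g_l-\sum_{i<l}\langle g_l,f_i\rangle f_i$, which is bounded. These projections are dense in $F^\perp$, and $\phi^\star\in F^\perp$. So there are increasing finite-dimensional spaces $\mathcal U_j\subset F^\perp$ of bounded functions, with union dense in $F^\perp$, such that

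$$\operatorname{dist}(\phi^\star,\mathcal U_j)\le2^{-j}/(T_j+1).\tag{6.6}$$

The spaces $\mathcal W_j=\mathcal U_j\oplus JS_j$ are finite-dimensional and increasing. They consist of bounded functions, and their union is dense in $\mathcal H$. The Gram–Schmidt procedure gives an orthonormal basis of bounded functions for which each $\mathcal W_j$ is one of the spaces $\mathcal H_m$.

### 6.3 The Error Does Not Vanish

Let $\phi^0$ be the sum of $Ju_1$ and the projection of $\phi^\star$ on $\mathcal U_1$, so that $\|e_0\|\le2$. Take $M_k=\lceil Q_{m_k}\rceil$. We define deterministic times $k_0=0$ and $k_j\in(T_{j-1},T_j]$, and we use the space $\mathcal H_{m_k}=\mathcal W_j$ at steps $k_{j-1}\le k<k_j$.

Suppose that $k_0,\dots,k_{j-1}$ are defined. Continue the run provisionally in $\mathcal W_j$ up to and including step $T_j$. Each $\mathcal W_i$ is then used at most $T_i+1$ times, so this run is tame by (6.6). By (6.1) and (6.4), some $k_j\in(T_{j-1},T_j]$ satisfies $\Lambda_j\mathbb EL(\phi^{k_j})\le\delta_j$. We switch to $\mathcal W_{j+1}$ at step $k_j$, which does not alter $\phi^{k_j}$. By (6.2),

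$$|\mathbb E\langle e_{k_j},Jy_j\rangle|\le2\delta_j.\tag{6.7}$$

The resulting infinite run is tame and satisfies A1.

Set $\beta_j=\mathbb E\langle e_{k_{j-1}},Ju_j\rangle$, so that $\beta_1=1$. For $k_{j-1}\le k<k_j$ we have $Ju_j\in\mathcal H_{m_k}$. Hence, by (6.5) and (6.1),

$$\mathbb E\langle e_{k_j},Ju_j\rangle=\beta_j-\sum_{k_{j-1}\le k<k_j}\gamma_k\,\mathbb E\langle\mathbf h(\phi^k),Ju_j\rangle\ge\beta_j-\delta_j .$$

Since $\phi^{k_j}\in\mathcal W_j$ and $\phi^\star\perp F$, the projection of $e_{k_j}$ on $F$ lies in $JS_j$. So (6.3) and (6.7) give

$$\beta_{j+1}\ge\omega_j(\beta_j-\delta_j)-2\delta_j\ge\omega_j\beta_j-3\delta_j .$$

As $0<\omega_j\le1$, induction yields

$$\mathbb E\|e_{k_j}\|\ge\beta_{j+1}\ge\prod_{i\le j}\omega_i-3\sum_{i\le j}\delta_i\ge\omega/2\qquad\text{for all }j.$$

The solution $\phi^\star$ is regular for this run. By Theorem 1, $\|e_k\|$ converges a.s. and is uniformly integrable. Its limit therefore has expectation at least $\omega/2>0$. □

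## A Proof of Proposition 1

H2 gives A1, and H5 gives A3. The inequality $2\gamma_k\varepsilon_k\le\gamma_k^{1+\kappa}+\gamma_k^{1-\kappa}\varepsilon_k^2$ gives $\sum\gamma_k\varepsilon_k(\phi)<\infty$ for all $\phi\in\mathcal T$. This is the only use of (3.1).

We next check that H3 makes $h(\cdot,\theta)$ continuous for a.e. $\theta$. For an integer $N$, consider the Borel set of tuples $(\theta,z,z_1,z_2,\dots)$ such that

$$|z|\le N,\qquad|z_n-z|\le1/n\quad\text{and}\quad|h(z_n,\theta)-h(z,\theta)|\ge1/N\quad\text{for all }n .$$

By the Jankov–von Neumann theorem [Kec95, Theorem 18.1], a Borel subset of a product of standard Borel spaces has a universally measurable selection over its projection. Call this projection $E\subset\Theta$, and extend the selection by $0$ outside $E$. We obtain $\phi_n\to\phi$ in $\mathcal H$ with $\|\mathbf h(\phi_n)-\mathbf h(\phi)\|^2\ge\pi(E)/N^2$. Thus $\pi(E)=0$ for every $N$, as required.

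Outside a null set, the zero set $Z(\theta)$ is therefore closed, and it is nonempty by H1. It is convex: if a convex combination $z$ of zeros $z_i$ were not a zero, averaging the inequalities $(z-z_i)\cdot h(z,\theta)>0$ would give $0>0$. The distance to $Z(\theta)$ is measurable, because $\operatorname{dist}(z,Z(\theta))\le r$ if and only if $\min_{|y|\le r}|h(z+y,\theta)|=0$. Continuity and H4 now give A2, with $\mathcal R=\mathcal S=\mathcal T$.

Let $\pi$ be nonatomic and $\phi^\star\in\mathcal T$. For $z\in\mathbb Q^q$, let $\psi(\theta)$ be the point of $Z(\theta)$ nearest to $z$. Since $|\psi-\phi^\star|\le|z-\phi^\star|$, every function $\phi^\star+\mathbf 1_E(\psi-\phi^\star)$ lies in $\mathcal T$. If $\psi\ne\phi^\star$, normalize $|\psi-\phi^\star|^2\pi$ to a nonatomic probability, and choose independent sets $E_n$ of probability $1/2$ for it. The corresponding elements of $\mathcal T$ are at a constant positive distance from each other, contrary to H1. So $\psi=\phi^\star$ a.e. for every rational $z$, which gives (U).

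Finally, apply H6 with $r=1$ to $\phi^\star+y\mathbf 1_E$, for $y\in\mathbb Q^q$ and $|y|^2\pi(E)\le1$. This gives

$$\int_Ey\cdot h(\phi^\star+y,\cdot)\,\mathrm d\pi\ge c_1|y|^2\pi(E).$$

As $\pi$ is nonatomic, $y\cdot h(\phi^\star+y,\cdot)\ge c_1|y|^2$ a.e. Continuity extends this to all $y$. □

## B A Slowly Turning Sequence in $\ell^2$

**Lemma 4.** *There are finitely supported unit vectors $u_j\in\ell^2$, $j\ge1$, with nonnegative entries and dense span, such that $u_j(i)=0$ for $i<j$, $u_j(j)>0$, and $\prod_j\langle u_j,u_{j+1}\rangle>0$.*

*Proof.* Let $w_j(i)=(i-j+1)_+/i^2$ for $i\ge1$, and let $\mathbf e_j$ be the canonical basis. Then

$$\|w_j\|^2\ge\sum_{i\ge2j}\frac1{4i^2}\ge\frac1{8j},\qquad\|w_j-w_{j+1}\|^2=\sum_{i\ge j}\frac1{i^4}\le\frac2{j^3},\qquad w_j-2w_{j+1}+w_{j+2}=\frac{\mathbf e_j}{j^2}.$$

Truncate $w_j$ after a large index, at least $j+1$, to obtain $\tilde w_j$ with $\|\tilde w_j-w_j\|\le2^{-j}/(4j^2)$. Put $u_j=\tilde w_j/\|\tilde w_j\|$. Then

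$$\|u_{j+1}-u_j\|\le2\|\tilde w_{j+1}-\tilde w_j\|/\|\tilde w_j\|=O(1/j).$$

So $\langle u_j,u_{j+1}\rangle=1-O(j^{-2})$. Each of these scalar products is positive, hence so is their product.

Density follows from a perturbation argument of Paley–Wiener type. We have $j^2(\tilde w_j-2\tilde w_{j+1}+\tilde w_{j+2})=\mathbf e_j+r_j$ with $\|r_j\|\le2^{-j}$. If $x$ is orthogonal to every $u_j$, then $\|x\|^2=\sum_j\langle x,r_j\rangle^2\le\|x\|^2/3$, and so $x=0$. □
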